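# Statistical Inference for Greedy Gradient Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing confidence intervals for gradient boosting apply to modified algorithms, which average their trees and choose tree structures independently of the labels. We obtain a limit distribution and valid confidence intervals for Friedman's least-squares algorithm, in which trees are summed and the same labels determine both splits and leaf values. Our starting point is a deterministic coupling: once boosting with best-fitting trees has learned the signal, its later error is close to the fit it would produce from the noise alone. For trees of any depth, this gives finite-sample coverage bounds for residual-permutation intervals. For stumps on $d$ dependent features, we identify the limit. At all but a vanishing fraction of test points, the error about the best additive approximation to the regression function is asymptotically a weighted sum of $2d$ independent logistic variables. There is no asymptotic bias, the rate can be arbitrarily close to $n^{-1/3}$, and the weights can be estimated from the training residuals and feature ranks.

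## 1 Introduction

Gradient boosting (Friedman, 2001) is a standard method for prediction from tabular data. Its sampling distribution is poorly understood. Each tree is selected by a discontinuous search, using residuals that depend on every earlier search. Even a single fitted split has non-Gaussian asymptotics (Bühlmann and Yu, 2002).

Frequentist inference has therefore relied on changing the algorithm. Zhou and Hooker (2022) replace the sum of trees by an average, called Boulevard. Fang, Tan and Hooker (2025) add dropout and parallel training, and construct intervals and tests. Fang et al. (2026) treat additive models, at rate $n^{-1/3}$. All three assume that tree structures are independent of the labels and are eventually drawn from a fixed distribution. These assumptions exclude greedy split selection, and Fang, Tan and Hooker list their relaxation as further work.

We remove both assumptions and the averaging. Suppose that stumps are boosted until no split reduces the residual sum of squares by more than $\gamma$. For $\gamma$ polynomially between $n^{-1}$ and $n^{-1/3}$, we show that

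$$\hat f(x)-f(x)\ \overset{d}{\approx}\ \frac1{4\sqrt{n\gamma}}\sum_{j=1}^d\frac{\sigma_j^2(x_j)}{\sqrt{F_j(x_j)(1-F_j(x_j))}}\,L_j. \tag{1}$$

Here $f$ is the best additive approximation to the regression function, $F_j$ is the distribution function of feature $j$, and $\sigma_j^2$ is the residual variance given that feature. The $L_j$ are independent, and each is a sum of two independent standard logistic variables. To our knowledge, this is the first limit law for consistent greedy tree boosting with several features and a positive learning rate.

**Other literature.** Dombry and Duchamps (2026) prove a functional central limit theorem for infinitesimal boosting with softmax splits. It holds over bounded training time and is centered at the population boosting path. Ki and Guntuboyina (2026) give rates for the optimization problem that XGBoost targets, and leave the greedy algorithm open.

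With one feature and infinitesimal steps, stump boosting follows a weighted total variation path (Hastie et al., 2007). Pointwise limits for univariate total variation denoising appear in Mammen and van de Geer (1997), Ghoshal et al. (2026) and Ota et al. (2027). The law of a single $L_j$ is known from this literature. Lifshits and Podchishchailov (2024) found it for the slopes of the Brownian taut string. Ota et al. obtained it, with its logistic representation, for locally constant signals. Our reduction to separate univariate problems parallels the oracle property of additive isotonic regression (Mammen and Yu, 2007). The added difficulty is that the boosting output depends on its whole history and need not solve the penalized problem.

**Methodological contributions.**

1. *Closed-form intervals.* For boosted stumps, we give confidence intervals for $f$ and its components, and reproduction intervals. They need no kernel matrix, refitting or held-out data.
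2. *Permutation intervals.* For best-fitting trees of any depth, we give intervals at the training points, with finite-sample coverage bounds for every design.

**Theoretical contributions.** Theorem 1 couples the boosting error to the fit of pure noise. Theorem 2, our main result, proves (1). It allows dependent features, heteroscedastic noise and a non-additive regression function.

## 2 Setup

We observe $(X_i,y_i)\in[0,1]^d\times\mathbb R$ for $i=1,\dots,n$, and identify a function with its values at the $X_i$. Write $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$, $\|v\|^2=\langle v,v\rangle$, and $\bar v$ for the sample mean.

**Trees and gains.** Let $Q$ be a finite family of tree partitions, such as all trees of a given depth. The family may depend on the features, and the algorithm uses the labels to choose among its members. The structure matrix $S_q$ of $q\in Q$ averages a vector within each leaf, so it is an orthogonal projection. Define

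$$\|v\|_*=\max_{q\in Q}\|S_q(v-\bar v)\|,\qquad \delta_s(v)=\min\{\|v-z\|:\|z\|_*\le s\}.$$

For a centered residual $r$, the best *gain*, or reduction in the sum of squares, is $n\|r\|_*^2$. The function $\delta_s$ is 1-Lipschitz, is unchanged by adding constants, and satisfies $\delta_s(v)\le\|v\|$.

**Adaptivity.** Each round selects the best member of $Q$, as in Friedman's definition of least-squares boosting. For stumps this is the usual CART search. For deeper trees, top-down CART is a heuristic for this search, and our results do not cover it.

## 3 Algorithms

> **Algorithm 1 (least-squares boosting).** Input: labels $y$, learning rate $\lambda\in(0,1/2]$, gain threshold $\gamma>0$. Set $\hat f^{(0)}=\bar y$. For $b=0,1,\dots$:
>
> 1. Set $r_b=y-\hat f^{(b)}$. Choose $q\in Q$ to maximize $\|S_qr_b\|$, breaking ties in a fixed order. Let $t^{(b)}=S_qr_b$.
> 2. If $n\|t^{(b)}\|^2\le\gamma$, set $B=b$ and return $\hat f=\hat f^{(B)}$.
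> 3. Otherwise set $\hat f^{(b+1)}=\hat f^{(b)}+\lambda t^{(b)}$.

A minimum gain is a standard parameter in XGBoost and LightGBM. Put $\rho=\sqrt{\gamma/n}$. Write $\mathsf B_s(v)$ for the output on labels $v$ with threshold $ns^2$, and $R_s(v)=v-\mathsf B_s(v)$ for its residual. Thus $\hat f=\mathsf B_\rho(y)$. Restarting a run from any of its residuals gives the same final residual.

> **Algorithm 2 (residual permutation).** Choose a pilot round $b_0\le B$ by any rule and set $\hat\varepsilon=r_{b_0}$. For a uniform random permutation $\pi$, let $\hat q_i$ be the $(1-\alpha)$-quantile of $|\mathsf B_\rho(\hat\varepsilon_\pi)_i|$ given the data.

Each permuted run selects its own trees.

## 4 Statistical Inference and Uncertainty Quantification for Greedy Boosting

With stumps, $\hat f(x)=\bar y+\sum_j\hat f_j(x_j)$, where $\hat f_j$ collects the trees that split on feature $j$.

**Estimation of scale.** Let $\hat F_j$ be the empirical distribution function of feature $j$. Let $\hat\sigma_j^2(x_j)$ be the mean squared final training residual over $\{i:|X_{ij}-x_j|\le1/\log n\}$. Set

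$$\hat\tau_j(x)=\frac{\hat\sigma_j^2(x_j)}{4\sqrt{n\gamma\,\hat F_j(x_j)(1-\hat F_j(x_j))}}.$$

**Confidence intervals.** Let $c_\alpha(\tau)$ be the $(1-\alpha)$-quantile of $|\sum_j\tau_jL_j|$. The interval for $f(x)$ is

$$\hat f(x)\pm c_\alpha(\hat\tau(x)). \tag{2}$$

For $f_j(x_j)$, center at $\hat f_j(x_j)$ and keep only the $j$th term. Since

$$\mathbb P(L_j>u)=\frac{1+(u-1)e^u}{(e^u-1)^2},\qquad u\ne0, \tag{3}$$

the 95% interval is approximately $\hat f_j(x_j)\pm5.12\,\hat\tau_j(x)$.

**Reproduction intervals.** To cover the prediction of a booster trained on an independent sample, replace $L_j$ in (2) by $L_j-L_j'$, where $L'$ is an independent copy of $L$.

**Deeper trees.** Algorithm 2 gives the intervals $\hat f(X_i)\pm(\hat q_i+h)$, for a slack $h>0$.

## 5 Theoretical Guarantees

**Finite-sample coupling.** The first result has no probabilistic assumptions.

**Theorem 1 (Coupling to the noise).** *For every family $Q$, every decomposition $y=f+\varepsilon$ and every round $b\le B$,*

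$$\|\hat f-f-\mathsf B_\rho(\varepsilon)\|^2\le3\|\hat f^{(b)}-f\|^2+6\lambda\,\delta_{\rho/2}(\varepsilon)^2.$$

We may take $b$ to be the most accurate round. When boosting continues well past that round with a small learning rate, the signal has little effect on the final error.

**Corollary 1 (Coverage at any depth).** *Fix the design and suppose that the $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Put $\Delta^2=\mathbb E\|\hat f^{(b_0)}-f\|^2+\lambda\sigma^2$. For every $h>0$,*

$$\frac1n\sum_i\mathbb P\big(|\hat f(X_i)-f(X_i)|\le\hat q_i+h\big)\ge1-\alpha-\frac{16\Delta}h,$$

$$\frac1n\sum_i\mathbb P\big(|\hat f(X_i)-f(X_i)|<\hat q_i-h\big)\le1-\alpha+\frac{16\Delta}h.$$

For example, suppose that the depth is fixed, the noise is sub-Gaussian, and $f$ is a sum of trees from $Q$ with bounded total norm. For all $\gamma\le1$, Appendix A.3 gives a pilot round with $\Delta=O((\log(nd)/n)^{1/8}+\sqrt\lambda)$.

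**A limit theorem.** We now specialize to stumps.

**Assumption 1 (Lipschitz regression).** The pairs $(X_i,y_i)$ are i.i.d. from a fixed law. The features have a Lipschitz density $\mu$ on $[0,1]^d$, bounded away from zero. The function $m(x)=\mathbb E[y\mid X=x]$ is Lipschitz. Given $X=x$, the variable $y-m(x)$ is sub-Gaussian with a fixed variance proxy, and its variance is positive and continuous in $x$.

Let $f(x)=f_0+\sum_jf_j(x_j)$ be the $L^2(\mu)$ projection of $m$ onto the additive functions, with each $f_j$ of mean zero. If $m$ is additive then $f=m$. Put $\varepsilon_i=y_i-f(X_i)$ and

$$\sigma_j^2(x_j)=\mathbb E[\varepsilon_i^2\mid X_{ij}=x_j],\qquad\tau_j(x)=\frac{\sigma_j^2(x_j)}{4\sqrt{n\gamma\,F_j(x_j)(1-F_j(x_j))}}.$$

**Assumption 2 (Tuning).** The family $Q$ consists of the splits $x_j\le t/N$, for $j\le d$ and $1\le t<N$, with both leaves nonempty. The sequences $\gamma,N,\lambda$ are deterministic, and for some $\kappa>0$,

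$$\gamma\le n^{-1/3-\kappa},\qquad N\gamma\to\infty,\qquad N\le n^{1-\kappa},\qquad\lambda\log n\to0.$$

One choice is $\gamma=n^{-2/5}$, $N=\lceil\sqrt n\rceil$ and $\lambda=(\log n)^{-2}$.

**Theorem 2 (Limit law for predictions).** *Under Assumptions 1 and 2,*

$$\int\sup_{u\in\mathbb R^d}\Big|\mathbb P\Big(\frac{\hat f_j(x_j)-f_j(x_j)}{\tau_j(x)}\le u_j\text{ for all }j\Big)-\prod_j\mathbb P(L_j\le u_j)\Big|\,\mu(x)\,dx\to0,$$

$$\int\sup_{u\in\mathbb R}\Big|\mathbb P\big(\hat f(x)-f(x)\le u\big)-\mathbb P\Big(\sum_j\tau_j(x)L_j\le u\Big)\Big|\,\mu(x)\,dx\to0.$$

**Corollary 2 (Exact asymptotic coverage).** *Under the same assumptions, let $p_n(x)$ be the coverage probability at $x$ of interval (2), a component interval, or the reproduction interval. Then*

$$\int|p_n(x)-(1-\alpha)|\,\mu(x)\,dx\to0.$$

The proof has three steps. Appendix B shows that, once gains are small, boosting tracks a sum of $d$ univariate total variation fits. Appendix C finds the joint law of these fits on pure noise. Appendix D applies the tracking bound repeatedly to show that some earlier round is accurate. Theorem 1 then removes the signal (Appendix E).

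**Understanding the result.** Coverage holds conditionally on the test point, outside a set whose probability vanishes. The choice $\gamma=n^{-1/3-\kappa}$ gives widths of order $n^{-1/3+\kappa/2}$. These can be arbitrarily close in exponent to the minimax rate for Lipschitz additive models (Stone, 1985).

The limit involves neither the learning rate nor the slopes of $f$. It has a positive fourth cumulant, so greedy boosting is not asymptotically normal in this regime. Its scale is proportional to the noise *variance*, because noisier labels cause the algorithm to average over fewer observations.

## 6 Conclusions and Further Work

Valid inference for boosting is possible without averaging the trees or separating their structures from the labels. Running the ordinary algorithm past its most accurate round makes the error depend, to first order, only on the noise and the design.

Theorem 2 does not give convergence at every prescribed $x$, and it does not cover validation-based early stopping. For deeper trees, Corollary 1 concerns average coverage at the training points, and we have not shown that its slack is negligible relative to each $\hat q_i$. An explicit limit for deeper trees, and extensions to top-down CART, subsampling and other losses, remain open.

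## References

- Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.
- Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* 34.
- Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.
- DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.
- Dombry, C. and Duchamps, J.-J. (2026). A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.
- Fang, H., Tan, K. and Hooker, G. (2025). Statistical inference for gradient boosting regression. arXiv:2509.23127.
- Fang, H., Tan, K., Pipping-Gamón, J. and Hooker, G. (2026). Statistical inference for explainable boosting machines. arXiv:2601.18857.
- Freund, R., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45.
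- Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.
- Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Statist.* 1.
- Johnson, N. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *J. Comput. Graph. Statist.* 22.
- Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.
- Kruk, Ł., Lehoczky, J., Ramanan, K. and Shreve, S. (2007). An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35.
- Lifshits, M. and Podchishchailov, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.
- Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.
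- Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes Monogr. Ser.* 55.
- Moreau, J.-J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26.
- Ota, H., Kuzumoto, T. and Imaizumi, M. (2027). A universal logistic limit and confidence intervals from total variation denoising. arXiv:2612.50448.
- Stone, C. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *JMLR* 23.

## A Finite-Sample Coupling

Least-squares boosting can be read as subgradient descent on the largest residual correlation (Freund et al., 2017). We use a discrete version of the contraction argument for Moreau's (1977) sweeping process.

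Consider a run from $v$ with threshold $ns^2$. Its residuals and trees are centered. Put $\rho_b=\|r_b\|_*=\|t^{(b)}\|$, so that $\rho_b>s$ for $b<B$. Since $S_q$ is an orthogonal projection, $\langle t^{(b)},r_b\rangle=\rho_b^2$ and $\langle t^{(b)},z\rangle\le\rho_b\|z\|_*$. Hence, for every $z$,

$$\|r_{b+1}-z\|^2\le\|r_b-z\|^2-2\lambda\rho_b(\rho_b-\|z\|_*)+\lambda^2\rho_b^2. \tag{4}$$

Taking $z=0$ shows that the run terminates.

### A.1 Proof for Theorem 1

**Lemma 1.** *With $\delta=\delta_{s/2}(v)$,*

$$\lambda\sum_{b<B}\rho_b^2\le2\delta^2,\qquad\lambda\sum_{b<B}\rho_b\le\frac{2\delta^2}s,\qquad\|r_0-r_B\|\le2\delta.$$

*Proof.* Put $P=\lambda\sum_{b<B}\rho_b^2$ and $G=r_0-r_B$. Choose $z$ with $\|z\|_*\le s/2$ and $\|r_0-z\|=\delta$. Then $2\langle z,G\rangle\le s\lambda\sum_{b<B}\rho_b\le P$. Summing (4) with the zero vector as comparison point gives

$$\tfrac32P\le\|r_0\|^2-\|r_B\|^2=2\langle r_0,G\rangle-\|G\|^2\le P+2\delta\|G\|-\|G\|^2.$$

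Thus $0\le P/2\le2\delta\|G\|-\|G\|^2\le\delta^2$. All three bounds follow. ∎

**Lemma 2 (Stability).** *For all $v,v'$,*

$$\|R_s(v)-R_s(v')\|^2\le3\|v-v'\|^2+6\lambda\,\delta_{s/2}(v')^2.$$

*Proof.* The initial centering does not increase distance. Interleave the two runs, always advancing one whose current gain is largest, until both have stopped. A stopped run has smaller gain than an unfinished one, so neither is advanced past its stopping round.

Apply (4) with $z$ equal to the other run's current residual. Each step increases the squared distance by at most $\lambda^2\rho_b^2$. By Lemma 1, the total increase is at most $2\lambda\{\delta_{s/2}(v)^2+\delta_{s/2}(v')^2\}$. Finally use $\delta_{s/2}(v)^2\le2\delta_{s/2}(v')^2+2\|v-v'\|^2$ and $\lambda\le1/2$. ∎

Now $\hat f-f-\mathsf B_\rho(\varepsilon)=R_\rho(\varepsilon)-R_\rho(r_b)$ and $r_b-\varepsilon=f-\hat f^{(b)}$. Theorem 1 is Lemma 2 with $v=r_b$ and $v'=\varepsilon$. ∎

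### A.2 Proof for Corollary 1

Write $g=\mathsf B_\rho(\varepsilon)$, $g^\pi=\mathsf B_\rho(\varepsilon_\pi)$ and $\hat g^\pi=\mathsf B_\rho(\hat\varepsilon_\pi)$. Theorem 1 and Lemma 2 give

$$\mathbb E\|\hat f-f-g\|^2\le6\Delta^2,\qquad\mathbb E\|\hat g^\pi-g^\pi\|^2\le8\,\mathbb E\|\hat\varepsilon-\varepsilon\|^2+12\lambda\sigma^2\le12\Delta^2.$$

We may assume $\Delta/h\le1/16$. Put $p=7\Delta/h$, and let $\mathbb P_\pi$ denote probability over $\pi$ alone. Call $i$ *good* if

$$|\hat f(X_i)-f(X_i)-g_i|\le h/2\quad\text{and}\quad\mathbb P_\pi(|\hat g_i^\pi-g_i^\pi|>h/2)\le p.$$

By Markov's inequality, the probability that $i$ is not good, averaged over $i$, is at most $24\Delta^2/h^2+48\Delta^2/(h^2p)\le9\Delta/h$.

For good $i$, an absolute error above $\hat q_i+h$ implies $\mathbb P_\pi(|g_i^\pi|\ge|g_i|)\le\alpha+p$. An absolute error below $\hat q_i-h$ implies $\mathbb P_\pi(|g_i^\pi|\le|g_i|)\le1-\alpha+p$. Given the multiset of noise values, $g_i$ has the law of $g_i^\pi$ under $\mathbb P_\pi$. These two events therefore have probabilities at most $\alpha+p$ and $1-\alpha+p$. Adding $9\Delta/h$ proves both bounds. ∎

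### A.3 A pilot round

This is the argument of DeVore and Temlyakov (1996), adapted to noise as in Bühlmann (2006). Suppose that $f-\bar f$ is a sum of centered trees from $Q$ whose norms total at most $V$, and that $\|\varepsilon\|_*\le\nu$. Let $b_0$ be the first round with $\rho_b\le6\nu$. Then $b_0\le B$ if $\rho\le6\nu$.

Put $u_b=r_b-(\varepsilon-\bar\varepsilon)$ and $V_b=V+\lambda\sum_{a<b}\rho_a$. Expanding $u_b$ in trees gives $\|u_b\|^2\le(\rho_b+\nu)V_b$. For $b<b_0$, (4) gives

$$\|u_{b+1}\|^2\le\|u_b\|^2-\tfrac76\lambda\rho_b^2\le\|u_b\|^2(1-\lambda\rho_b/V_b).$$

So $\|u_b\|^2V_b\le V^3$ for $b\le b_0$. Since $\|u_{b_0}\|^2\le7\nu V_{b_0}$, we obtain

$$\|\hat f^{(b_0)}-f\|^2=\bar\varepsilon^2+\|u_{b_0}\|^2\le\bar\varepsilon^2+(7\nu V^3)^{1/2}.$$

At fixed depth, the number of possible leaves on the sample is polynomial in $nd$. For sub-Gaussian noise, a union bound allows $\nu=C\sqrt{\log(nd)/n}$ with failure probability $n^{-2}$. On failure the error is at most $V+2\|\varepsilon\|$. This proves the stated rate for $\Delta$.

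## B Decoupling the Features

From now on, Assumptions 1 and 2 hold and $n$ is large. Constants $c,C$ depend only on the law of the data.

Projection onto the additive functions gives $\mathbb E[\varepsilon_i\mid X_{ij}]=0$, so

$$f_j(x_j)=\mathbb E\Big[m(X_i)-f_0-\sum_{k\ne j}f_k(X_{ik})\,\Big|\,X_{ij}=x_j\Big].$$

The conditional density of the other features is Lipschitz in $x_j$. Hence $f_j$ is Lipschitz. It follows that $\sigma_j^2$ is positive and continuous, and that $\varepsilon_i$ given $X_{ij}$ is sub-Gaussian with a fixed proxy $\sigma_0^2$.

The thresholds divide each axis into $N$ bins. Let $f_j^N$ take the value of $f_j$ at the midpoint of each bin, and put $f^N=f_0+\sum_jf_j^N$. Then $\|f-f^N\|_\infty\le C/N=o(n^{-1/3})$.

Write $\hat F_{j,t}=\hat F_j(t/N)$ and $w_{j,t}=\{\hat F_{j,t}(1-\hat F_{j,t})\}^{1/2}$. When all bins are occupied, the normalized stumps are

$$\phi_{j,t}(x)=\frac{\mathbf 1\{x_j\le t/N\}-\hat F_{j,t}}{w_{j,t}},\qquad1\le t<N.$$

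They form a basis of the space $\mathcal V_j$ of empirically centered functions constant on the bins of feature $j$. If $u\in\mathcal V_j$ has bin values $u_t$, its coefficient on $\phi_{j,t}$ is $w_{j,t}(u_t-u_{t+1})$. Let $|u|_1$ be the sum of the absolute coefficients. Put $\|v\|_{(j)}=\max_t|\langle v,\phi_{j,t}\rangle|$, so that $\|v\|_*=\max_j\|v\|_{(j)}$.

### B.1 The design

Let $\mathcal U$ be the span of all bin indicators, let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm, and put $\zeta=n^{-\kappa/3}$.

**Lemma 3.** *On an event $\mathcal E$ of probability tending to one:*

*(a) $\frac12\|u\|_\mu^2\le\|u\|^2\le2\|u\|_\mu^2$ for $u\in\mathcal U$. In particular, every bin has empirical mass in $[c/N,C/N]$.*

*(b) $\sum_j\|u_j\|^2\le C\|\sum_ju_j\|^2$ for $u_j\in\mathcal V_j$.*

*(c) $|\langle u,v\rangle|\le C(\zeta\|u\|+\|u\|_{(j)})\|v\|$ for $u\in\mathcal V_j$, $v\in\mathcal V_k$ and $j\ne k$.*

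*Proof.* Under Lebesgue measure, centered functions of different coordinates are orthogonal. Since $\mu$ is bounded below, this gives $\|u\|_\infty^2\le CN\|u\|_\mu^2$ on $\mathcal U$. Thus an $L^2(\mu)$-orthonormal basis of $\mathcal U$ has pointwise sum of squares at most $M=CN$.

For $D$ orthonormal functions with this bound, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) puts the empirical Gram matrix within $\zeta$ of the identity in operator norm, except with probability $2De^{-n\zeta^2/(3M)}$. This probability tends to zero. On the resulting event,

$$|\langle u,v\rangle-\langle u,v\rangle_\mu|\le\zeta\|u\|_\mu\|v\|_\mu\qquad(u,v\in\mathcal U), \tag{5}$$

which proves (a).

For (b), empirical centering and (a) bound $\|u_j\|^2$ by $C$ times the Lebesgue variance of $u_j$. These variances sum to that of $\sum_ju_j$, which is at most $C\|\sum_ju_j\|^2$.

For (c), let $\psi$ be the conditional expectation of $v$ under $\mu$, given the bin of feature $j$. Lipschitz continuity of the conditional density shows that adjacent values of $\psi$ differ by at most $C\|v\|/N$. Hence $|\psi-\bar\psi|_1\le C\|v\|$ and $|\langle u,\psi\rangle|\le C\|u\|_{(j)}\|v\|$. Also $\langle u,v-\psi\rangle_\mu=0$, so (5) gives $|\langle u,v-\psi\rangle|\le C\zeta\|u\|\|v\|$. ∎

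We work on $\mathcal E$ for the rest of this appendix. By (b), the sum $\mathcal V=\bigoplus_j\mathcal V_j$ is direct. For $u=\sum_ju_j$ put $|u|_1=\sum_j|u_j|_1$, so that $|\langle v,u\rangle|\le\|v\|_*|u|_1$. Define a linear map $\Gamma:\mathcal V\to\mathcal V$ by

$$\langle\Gamma u,v\rangle=\sum_{j\ne k}\langle u_j,v_k\rangle\qquad(v\in\mathcal V).$$

Parts (b) and (c) give

$$\|\Gamma u\|\le C\sum_j\big(\zeta\|u_j\|+\|u_j\|_{(j)}\big). \tag{6}$$

### B.2 One feature

For a centered vector $r$, let $g_j(s)$ minimize $\frac12\|r-g\|^2+s|g|_1$ over $\mathcal V_j$. Its optimality conditions are

$$\|r-g_j(s)\|_{(j)}\le s,\qquad\langle r-g_j(s),g_j(s)\rangle=s|g_j(s)|_1. \tag{7}$$

We need the monotonicity of this path (Hastie et al., 2007) in the following form.

**Lemma 4.** *The path $g_j$ is continuous and piecewise linear, and vanishes for $s\ge\|r\|_{(j)}$. Away from its finitely many breakpoints, $v_j=-g_j'(s)$ satisfies*

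$$\|v_j\|_{(j)}\le1,\qquad\langle r-g_j(s),v_j\rangle=s|v_j|_1=s\|v_j\|^2.$$

*Proof.* Drop $j$ and lower $s$ from $\|r\|_{(j)}$. Let $A$ be the set of $t$ with $\langle r-g(s),\phi_t\rangle=e_ts$ for a sign $e_t$. Draw the polygonal graph through $(0,0)$, the points $(\hat F_t,e_tw_t)$ for $t\in A$, and $(1,0)$. Let $v$ take, on bin $t$, the slope of this graph on $[\hat F_{t-1},\hat F_t]$. Then $v$ is centered, and the height of the graph at $\hat F_t$ is $w_t\langle v,\phi_t\rangle$.

All vertices lie on the circle with diameter $[0,1]\times\{0\}$. By convexity of the disc, the graph stays inside it, is concave at upper vertices and is convex at lower vertices. Thus $|\langle v,\phi_t\rangle|\le1$ for all $t$, with $\langle v,\phi_t\rangle=e_t$ on $A$. The nonzero coefficients of $v$ lie in $A$ and have signs $e_t$. The displayed relations follow for this $v$.

Moreover, $g(s)+(s-s')v$ satisfies (7) at levels $s'<s$ until another index enters $A$. No index leaves $A$, so finitely many repetitions construct the whole path. ∎

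### B.3 All features

Put $g(s)=\sum_jg_j(s)$ and $z(s)=r-g(s)+\Gamma g(s)$. The correction $\Gamma g(s)$ cancels all correlations across features:

$$\langle z(s),u\rangle=\langle r-g_j(s),u\rangle\qquad(u\in\mathcal V_j).$$

With $v(s)=-g'(s)$, (7) and Lemma 4 therefore give

$$\|z(s)\|_*\le s,\qquad\langle z(s),g(s)\rangle=s|g(s)|_1,\qquad\langle z(s),v(s)\rangle=s|v(s)|_1. \tag{8}$$

**Lemma 5 (Tracking).** *On $\mathcal E$, for every centered $r$ with $\|r\|_*\le s_0$ and every $0<s\le s_0$,*

$$\|R_s(r)-r+g(s)\|+\|\Gamma g(s)\|\le C\Big\{\Big(\sqrt\lambda+\zeta\sqrt{\log(s_0/s)}\Big)\delta_{s/2}(r)+s_0\Big\}.$$

*Proof.* Write $\delta=\delta_{s/2}(r)$. We move a pair $(b,\ell)$ from $(0,s_0)$ to $(B,s)$, maintaining $\|r_b\|_*\le\ell$ whenever $\ell$ is being lowered. If $b<B$ and $\rho_b\ge\ell$, take a boosting step. Otherwise lower $\ell$ continuously to $\max(\rho_b,s)$.

The difference $D=r_b-z(\ell)$ starts at zero. By (4) and (8), a boosting step increases $\|D\|^2$ by at most $\lambda^2\rho_b^2$. While $\ell$ is lowered, $\langle r_b,v\rangle\le\ell|v|_1=\langle z(\ell),v\rangle$. Hence

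$$-\frac{d}{d\ell}\,\frac12\|D\|^2=\langle D,v-\Gamma v\rangle\le\|D\|\,\|\Gamma v\|.$$

Put $I=\int_s^{s_0}\|\Gamma v(\ell)\|\,d\ell$. Induction over the two kinds of move, followed by Lemma 1, gives

$$\|R_s(r)-z(s)\|\le\Big(\lambda^2\sum_{b<B}\rho_b^2\Big)^{1/2}+I\le\sqrt{2\lambda}\,\delta+I.$$

Also $\|\Gamma g(s)\|\le I$, so it remains to bound $I$. By (7) and the definition of $\delta$,

$$\|g_j(s)\|^2+s|g_j(s)|_1=\langle r,g_j(s)\rangle\le\delta\|g_j(s)\|+\tfrac s2|g_j(s)|_1.$$

It follows that $\|g_j(s)\|^2+\frac s2|g_j(s)|_1\le\delta^2$. By Lemma 4, the derivative of $\frac12\|r-g_j(\ell)\|^2$ is $\ell\|v_j(\ell)\|^2$. Thus

$$\int_s^{s_0}\ell\|v_j\|^2\,d\ell=\tfrac12\|g_j(s)\|^2+s|g_j(s)|_1\le2\delta^2.$$

Cauchy–Schwarz gives $\int_s^{s_0}\|v_j\|\,d\ell\le\delta\sqrt{2\log(s_0/s)}$. Since $\|v_j\|_{(j)}\le1$, (6) now yields $I\le C\{\zeta\delta\sqrt{\log(s_0/s)}+s_0\}$. ∎

## C Univariate Fits to the Noise

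In this appendix, $g_j(s)$ is computed from $r=\varepsilon-\bar\varepsilon$. Fix $j$ and put $\omega_t=nsw_{j,t}$, with $\omega_0=\omega_N=0$. The bin values $\tilde g_t$ of $\bar\varepsilon+g_j(s)$ minimize

$$\frac12\sum_t\sum_{i\in\text{bin }t}(\varepsilon_i-\tilde g_t)^2+\sum_{t<N}\omega_t|\tilde g_t-\tilde g_{t+1}|. \tag{9}$$

### C.1 Bounding the fits

**Lemma 6.** *For any deterministic sequence $0<s\le n^{-1/2}$,*

$$\delta_s(\varepsilon)^2+\sum_j\|g_j(s)\|^2=O_p\Big(\frac{\log n}{n^2s^2}\Big).$$

*Proof.* Condition on the values of feature $j$, with bin masses in $[c/N,C/N]$. The errors remain independent, centered and sub-Gaussian. Fix a bin $t$, put $\omega=\max(\omega_{t-1},\omega_t)$, and take $\theta\ge1/\omega$.

Suppose $\tilde g_t>\theta$. Let $l+1,\dots,k$ be the maximal run of bins around $t$ on which $\tilde g>\theta$, and let it contain $M$ observations. The optimality conditions of (9) show that the residuals on this run sum to $\omega_l+\omega_k$.

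Since $|w_{j,t}-w_{j,t'}|\le|\hat F_{j,t}-\hat F_{j,t'}|^{1/2}$ and $ns^2\le1$, we have $\omega_l+\omega_k\ge\omega-\sqrt M$. Consequently

$$\sum_{i\in\text{run}}(\varepsilon_i-\theta/2)>\omega-\sqrt M+\frac{\theta M}2\ge\omega-\frac1{2\theta}\ge\frac\omega2.$$

Consider the two random walks with increments $\varepsilon_i-\theta/2$ that run left and right from the right edge of bin $t$. One of them must exceed $\omega/4$. The exponential of $\theta/\sigma_0^2$ times either walk is a supermartingale. Its maximal inequality, applied also to $-\varepsilon$, gives

$$\mathbb P(|\tilde g_t|>\theta)\le4e^{-\theta\omega/(4\sigma_0^2)}.$$

Therefore

$$\mathbb E\tilde g_t^2\le\frac C{\omega^2}\le\frac{CN}{n^2s^2\min(t,N+1-t)}.$$

Summing against the bin masses proves the bound for $\|g_j(s)\|^2\le\|\tilde g\|^2$. Finally, on $\mathcal E$, (8) and (6) give $\delta_s(\varepsilon)\le\|g(s)-\Gamma g(s)\|\le C\sum_j\|g_j(s)\|$. ∎

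### C.2 The joint limit

The next lemma is a joint, weighted and heteroscedastic version of the interior limit of Ota et al. (2027).

**Lemma 7.** *For every $x\in(0,1)^d$,*

$$\big(g_j(\rho)(x_j)/\tau_j(x)\big)_{j\le d}\ \overset d\longrightarrow\ (L_j)_{j\le d}.$$

*Proof.* Fix nonzero $u_1,\dots,u_d$. Put $\theta_j=u_j\tau_j(x)$ and $\Omega_j=\{n\gamma F_j(x_j)(1-F_j(x_j))\}^{1/2}$. Since $\bar\varepsilon=o_p(\tau_j(x))$, we may work with the minimizer of (9) at $s=\rho$.

*Step 1: a recursion.* We use the dynamic program of Johnson (2013). For feature $j$, put $D_t=\sum_{i\in\text{bin }t}(\varepsilon_i-\theta_j)$, and let $[\,\cdot\,]_\omega$ denote clipping to $[-\omega,\omega]$. Define

$$M_0^-=M_N^+=0,\qquad M_t^-=[M_{t-1}^-+D_t]_{\omega_t},\qquad M_{t-1}^+=[M_t^++D_t]_{\omega_{t-1}}.$$

Infimal convolution with $\omega|\cdot|$ clips the derivative of a strongly convex differentiable function to $[-\omega,\omega]$. Minimize (9) over all coordinates except $\tilde g_t$, working inward from both ends. The resulting strictly convex function has derivative $-(M_{t-1}^-+D_t+M_t^+)$ at $\theta_j$. Hence

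$$\tilde g_t>\theta_j\iff M_{t-1}^-+D_t+M_t^+>0. \tag{10}$$

*Step 2: the driving processes.* For fixed $T$ and $h\in[-T,T]$, let

$$W_j(h)=\Omega_j^{-1}\sum_i(\varepsilon_i-\theta_j)\mathbf 1\{x_j-T\gamma<X_{ij}\le x_j+h\gamma\}.$$

We claim that these processes converge jointly to independent Brownian motions with variance rates

$$k_j=\frac{\sigma_j^2(x_j)F_j'(x_j)}{F_j(x_j)(1-F_j(x_j))}$$

and drifts $-u_jk_j/4$.

The part involving $\theta_j$ is monotone in $h$ and converges pointwise in probability to the stated drift, hence uniformly. The remaining part is a sum of centered i.i.d. terms whose fourth moments total $O(1/(n\gamma))=o(1)$. Its covariances for one feature converge to the Brownian covariances. Across features they are $O(\gamma)$, because an observation falls in both windows with probability $O(\gamma^2)$. Lyapunov's theorem gives the finite-dimensional limits.

Conditioning on feature $j$ also bounds the expected product of squared increments of this part, over adjacent intervals $I,I'$, by $C|I||I'|$. This is the moment criterion of Billingsley (1999, Theorem 13.5), and the claim follows.

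*Step 3: reflection.* In these windows the rescaled grid spacing $1/(N\gamma)$ tends to zero, and $\omega_t/\Omega_j\to1$ uniformly in probability. We have

$$|[z]_\omega-[z']_{\omega'}|\le\max(|z-z'|,|\omega-\omega'|).$$

Replacing the clipping levels by $\Omega_j$ therefore changes the recursions within the window by $o_p(\Omega_j)$.

After scaling, each recursion is the Skorokhod reflection in $[-1,1]$ of a step path. The reflection map is Lipschitz in the uniform norm (Kruk et al., 2007), and the recursion is monotone in its starting value. Thus each recursion is bracketed, up to $o_p(1)$, by those started at $-1$ and $1$ at the edge of the window. These converge to reflected Brownian motions with a common driving path.

The two reflected motions have met once that path rises by 2 over some interval. The probability that this happens within time $T$ tends to one as $T\to\infty$. They also bracket a stationary reflected motion, whose density is proportional to $e^{-u_jz/2}$ on $[-1,1]$.

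Let $n\to\infty$ and then $T\to\infty$. At the bin $t$ containing $x_j$, we have $D_t/\Omega_j\to0$ in probability. The variables $M_{t-1}^-/\Omega_j$ and $M_t^+/\Omega_j$ converge to this stationary law. All $2d$ limits are independent, since they use different Brownian motions or disjoint increments.

*Step 4: the law.* By (10), the probability that all $d$ fits exceed their thresholds $\theta_j$ converges to the product, over $u=u_j$, of

$$\frac{u^2}{16\sinh^2(u/2)}\int_0^2(2-z)e^{-uz/2}\,dz=\frac{1+(u-1)e^u}{(e^u-1)^2}.$$

For independent standard logistic variables,

$$\mathbb P(G_1+G_2>u)=\int_0^\infty\frac{v\,dv}{(v+e^u)(1+v)^2}.$$

Partial fractions give the same expression. This proves the lemma and (3). ∎

## D An Accurate Earlier Round

**Lemma 8.** *Let $\nu=n^{-2/3}$, and let $b$ be the first round with $\rho_b\le2\nu$. Then $b\le B$, and $\|\hat f^{(b)}-f\|=O_p(n^{-1/3+\beta})$ for every $\beta>0$.*

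*Proof.* The first claim holds because $\rho\le\nu$. Work on $\mathcal E$.

*Step 1: separating the noise.* Put $\xi=R_\nu(y-f^N)$, so that $\|\xi\|_*\le\nu$. By Lemma 6,

$$\delta_{\nu/2}(y-f^N)\le\delta_{\nu/2}(\varepsilon)+C/N=O_p(n^{-1/3}\sqrt{\log n}).$$

Lemma 1 then gives $\|\xi-\varepsilon\|=O_p(n^{-1/3}\sqrt{\log n})$. A fitted stump has $|t^{(b)}|_1=\rho_b$, so the same lemma bounds the total coefficient mass added in this auxiliary run by $O_p(\log n)$. Each $f_j^N$ has bounded variation. Therefore

$$y-\bar y-\xi\in\mathcal V,\qquad|y-\bar y-\xi|_1=O_p(\log n). \tag{11}$$

Put $u(s)=R_s(y)-\xi\in\mathcal V$. For $s\ge\nu$,

$$\|u(s)\|^2\le\|u(s)\|_*|u(s)|_1\le2s|u(s)|_1. \tag{12}$$

It suffices to show that $|u(s)|_1$ grows slowly as $s$ decreases.

*Step 2: one stage.* Fix an integer $k\ge1$ and put $A=2^k$. We claim that, for large $n$ and a constant $C_0\ge1$ independent of $k$,

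$$s_0\ge2A\nu,\quad W\ge\max\{As_0,|u(s_0)|_1\}\quad\Longrightarrow\quad|u(s_0/A)|_1\le C_0kW. \tag{13}$$

Put $r=R_{s_0}(y)$ and $u=u(s_0)$, and construct $g$ and $z$ from $r$ as in Appendix B.3. For $s\in[s_0/A,s_0]$ we have $\|\xi\|_*\le s/2$. Hence (12) gives $\delta_{s/2}(r)\le\|u\|\le\sqrt{2AsW}$. Also $s_0^2\le sW$. Since $A$ is fixed and $\lambda,\zeta\to0$, Lemma 5 gives

$$\|R_s(y)-r+g(s)\|+\|\Gamma g(s)\|\le C\sqrt{sW}, \tag{14}$$

with $C$ independent of $k$ once $n$ is large.

Suppress the argument $s$ of $g$ and $z$. We have $u-g=z-\xi-\Gamma g$. By (8),

$$\begin{aligned}\|u-g\|^2&\le s(|u|_1-|g|_1)+\nu(|u|_1+|g|_1)+\|\Gamma g\|\,\|u-g\|\\&\le2sW+\|\Gamma g\|\,\|u-g\|.\end{aligned}$$

Combining this with (14) shows that $\|u(s)\|^2\le CsW$ throughout $[s_0/A,s_0]$.

Now consider one of the $k$ halvings, from level $s$ to $s/2$. Here $\nu\le s/4$, so $\delta_{s/4}(R_s(y))\le\|u(s)\|$. By Lemma 1, the halving adds coefficient mass at most $4\|u(s)\|^2/s\le CW$. Summing over the halvings proves (13).

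*Step 3: iteration.* Let $J$ be the least integer with $2\nu A^J\ge\log n$. Start from $s_0=2\nu A^J\le A\log n$ and $W=(\log n)^2$. With probability tending to one, $R_{s_0}(y)=y-\bar y$, and (11) verifies the hypotheses of (13). They persist when $s_0$ is replaced by $s_0/A$ and $W$ by $C_0kW$. Since $A^J\le n$ for large $n$,

$$|u(2\nu)|_1\le(C_0k)^J(\log n)^2\le n^{\log_2(C_0k)/k}(\log n)^2.$$

Choose $k$ with $\log_2(C_0k)/k<2\beta$. By (12),

$$\|\hat f^{(b)}-f\|\le\|u(2\nu)\|+\|\xi-\varepsilon\|=O_p(n^{-1/3+\beta}).\qquad∎$$

## E Proofs for Theorem 2 and Corollary 2

Put $a=(n\gamma)^{-1/2}=1/(n\rho)$. Assumption 2 gives $n^{-1/3+\kappa/2}\le a\le n^{-\kappa/2}$ for large $n$. Lemma 8 supplies a round with error $o_p(a)$, and Lemma 6 gives $\delta_{\rho/2}(\varepsilon)^2=O_p(a^2\log n)$. Since $\lambda\log n\to0$, Theorem 1 yields

$$\|\hat f-f-\mathsf B_\rho(\varepsilon)\|=o_p(a).$$

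Given feature $j$, each $\langle\varepsilon,\phi_{j,t}\rangle$ is sub-Gaussian with proxy $\sigma_0^2/n$. By a union bound, $\|\varepsilon\|_*\le s_0:=n^{-1/2}\log n$ with probability tending to one. Apply Lemma 5 to $r=\varepsilon-\bar\varepsilon$ with $s=\rho$. Its right side is

$$O_p\big(a\sqrt{\lambda\log n}+a\zeta\log n+s_0\big)=o_p(a).$$

Writing $g_j=g_j(\rho)$ for the noise fits of Appendix C, we obtain

$$\Big\|\hat f-f-\sum_jg_j\Big\|=o_p(a). \tag{15}$$

Replace $f$ by $f^N$, at cost $o(a)$, and center the result. Its component in $\mathcal V_j$ is $\hat f_j-f_j^N+\overline{f_j^N}-g_j$. By Lemma 3(a,b), each component has $L^2(\mu)$ norm $o_p(a)$. Also $\overline{f_j^N}=O_p(n^{-1/2}+N^{-1})=o_p(a)$. Hence

$$\|\hat f_j-f_j-g_j\|_\mu=o_p(a).$$

By Jensen's inequality and Fubini's theorem,

$$\int\mathbb E\min\big\{1,\,a^{-1}|\hat f_j-f_j-g_j|(x_j)\big\}\,\mu(x)\,dx\to0.$$

Every subsequence therefore has a further subsequence along which, for almost every $x$, all $d$ remainders are $o_p(a)$. For such $x$, the ratios $\tau_j(x)/a$ are positive constants. Lemma 7 and Slutsky's theorem give the joint limit of the components. Since $\bar y-f_0=o_p(a)$, they also give the limit of $(\hat f(x)-f(x))/a$.

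The limiting distribution functions are continuous, so convergence is uniform in $u$. Bounded convergence in $x$ proves Theorem 2 along the further subsequence, and hence along the whole sequence. ∎

For Corollary 2, (15) and Lemma 6 give

$$\|r_B-\varepsilon\|^2=\|\hat f-f\|^2=O_p(a^2\log n)=o_p(1/\log n).$$

The window defining $\hat\sigma_j^2(x_j)$ contains order $n/\log n$ observations with probability tending to one. Replacing $r_B$ by $\varepsilon$ therefore changes its root mean square by $o_p(1)$. Chebyshev's inequality and continuity of $\sigma_j^2$ then give $\hat\sigma_j^2(x_j)\to\sigma_j^2(x_j)$ in probability. Thus $\hat\tau_j(x)/\tau_j(x)\to1$ in probability at every interior $x$.

The limit laws have positive continuous densities, so their quantiles are continuous in the weights. Along the subsequences above, Slutsky's theorem gives $p_n(x)\to1-\alpha$ for almost every $x$. For the reproduction interval, apply the same argument to two independent samples. Bounded convergence completes the proof. ∎
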